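# Sharp bounds on the generic loss of degrees of freedom in goodness-of-fit tests based on trigonometric moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desgagné and Ouimet test fit with the first trigonometric moments of probability-integral-transformed data, and they suggest extensions to higher harmonics and to tensor-product Fourier bases. We determine how many degrees of freedom such tests can guarantee under maximum likelihood estimation. In dimension $d$, with the Rosenblatt transform and harmonics up to order $m$, there are $k=(2m+1)^d-1$ moments. We prove that in every regular parametric model, whatever its number of parameters, estimation removes at most $d+k/(2m)$ degrees of freedom at almost every parameter value. An explicit model attains this bound for each $d$ and $m$. On the line, the worst generic loss is therefore two. For the Legendre and cosine bases it is one, which no smooth kernel can improve. The Cauchy family loses both degrees of freedom of the Desgagné–Ouimet test, and excluding it does not make the chi-square approximation uniformly accurate. For each sample size $n\ge3$, we construct a smooth location–scale family, arbitrarily close to the Cauchy and with nonsingular covariance matrix, for which the nominal 5% test has size above 23.9%.

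## 1 Introduction

Fitting a model uses up some of the information that could have served to test it. For Pearson's statistic with parameters estimated from the cell counts, the cost is one degree of freedom per parameter [7]. Smooth tests behave differently. They compare sample means of $k$ fixed functions of the transformed data with zero, and after a covariance correction they usually keep all $k$ degrees of freedom [8, 13]. The correction requires the inverse of the covariance matrix that remains after estimation; see [14] for a recent account.

Langholz and Kronmal [9] used the two functions $\cos 2\pi u$ and $\sin 2\pi u$. Their statistic, called LK below, is normalized by a scalar. Desgagné and Ouimet [5] normalized by the full covariance matrix $\Sigma(\theta)$ and obtained a statistic $T_n$ with a $\chi^2_2$ limit. They implemented it for 11 families and found the approximation accurate at $n=30$. They also proposed higher harmonics and multivariate tensor-product bases as directions for further work.

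The appeal of this approach is that one kernel and one table of quantiles should serve for every null family. There is an obstacle. The likelihood equations of the Cauchy location–scale model say precisely that the first trigonometric moments of the transformed data vanish. This is known from the Möbius geometry of that model [10], and Bolón and Paindaveine [2] recently showed that estimation in the spherical Cauchy model removes exactly the harmonics of degree one. Thus, although the Cauchy family is among the special cases listed in [5], its matrix $\Sigma$ is zero, and both statistics have the form $0/0$.

This raises the question of how much a general model can remove. A dimension count only bounds the loss by $\min(p,k)$, where $p$ is the number of parameters. It leaves open whether richer families could absorb any number of harmonics. We know of no earlier bound that is smaller than $k$ and holds over all parametric families. Our contributions, all for maximum likelihood (ML) estimation, are as follows.

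1. For tensor-product Fourier kernels, we prove that every regular model loses at most $d+k/(2m)$ degrees of freedom, outside a countable union of hypersurfaces in its parameter space. For all $d$ and $m$, we construct a model that has exactly this loss at every parameter value.
2. On the line, we show that every smooth kernel loses a degree of freedom throughout some regular model, and that polynomial and cosine kernels generically lose no more than one.
3. We characterize the smooth models in which the matrix $\Sigma$ of [5] vanishes on an open set. We also find all its singular cases within the 11 families.
4. We prove a lower bound, valid for every $n\ge3$, on the worst-case size of $T_n$ over smooth location–scale families with nonsingular $\Sigma$.

The upper bounds treat scores as vector fields on the unit cube and compare the leading terms of their Lie brackets. This device is classical in the study of finite-dimensional Lie algebras of vector fields. Its closest earlier use known to us is by Cerveau et al. [3, Lemma 2.3], for integrable one-forms that are polynomial in one variable. Their lemma essentially covers the polynomial case of item 2 when *all* scores are polynomials in the distribution function. In our setting, only a parameter-dependent subspace of the scores is constrained, the frequencies take both signs, and there are several variables. The extremal models are built from triangular (de Jonquières) polynomial maps.

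Section 2 states the general bounds. Section 3 specializes to the test of [5], Section 4 treats its finite-sample size, and Section 5 lists open questions. Proofs are given in the Supplementary material.

## 2 Degrees of freedom lost to estimation

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$. Under the null hypothesis their density is
$$f(x\mid\theta)=\prod_{j=1}^d f_j(x_j\mid x_{<j},\theta),$$
where $x_{<j}=(x_1,\dots,x_{j-1})$ and $\theta$ lies in an open set $\Theta\subset\mathbb R^p$. The conditional densities $f_j$ are positive on a fixed product of open intervals, which is the sample space. Their distribution functions $F_j$ form the Rosenblatt transform $F=(F_1,\dots,F_d)$, which maps an observation to a uniform point of $(0,1)^d$ [12]. Write $Q(\cdot\mid\theta)$ for its inverse, $s_j=\partial_\theta\ln f_j$ for the conditional scores, and $s=\sum_js_j$ for the score.

**Definition.** The model is *regular* if the following conditions hold.

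- **(R1)** For each $\theta$, the $s_j$ exist almost everywhere, are square integrable, and have conditional mean zero given $x_{<j}$. Almost everywhere, $\partial_\theta F_j=\int^{x_j}s_jf_j$. The information matrix $I(\theta)=\mathsf E(ss^\top)$ is nonsingular.
- **(R2)** For some nonempty open box $B\subset(0,1)^d$, the map $(\theta,u)\mapsto Q(u\mid\theta)$ is $C^2$ on $\Theta\times B$ and has an invertible Jacobian in $u$.

The box may be small, so a kink such as that of the Laplace density is allowed.

A *kernel* is a vector $\varphi$ of $k$ linearly independent smooth real functions on $[0,1]^d$, each with integral zero. Put $\tau(x,\theta)=\varphi\{F(x\mid\theta)\}$ and $G=\mathsf E(\tau s^\top)$. For an ML estimator $\hat\theta_n$, define
$$\Sigma(\theta)=\mathsf{Var}(\tau)-GI^{-1}G^\top,\qquad \bar\tau_n=\frac1n\sum_{i=1}^n\tau(X_i,\hat\theta_n),\qquad T_n=n\,\bar\tau_n^\top\Sigma(\hat\theta_n)^+\bar\tau_n .$$
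Here $+$ denotes the Moore–Penrose inverse, following [11]. Since $\Sigma$ is the covariance matrix of the residual $\tau-GI^{-1}s$, the *loss*
$$\ell(\theta)=k-\operatorname{rank}\Sigma(\theta)$$
satisfies
$$\ell(\theta)=\dim\{a\in\mathbb R^p:\ a^\top s\in\operatorname{span}(\tau_1,\dots,\tau_k)\}.\tag{1}$$
If $b^\top\tau=a^\top s$ at a root of the likelihood equations, then $b^\top\bar\tau_n=0$ exactly. No choice of normalization can therefore recover a lost direction.

The *Fourier kernel of order $m\ge1$* is a basis of the real mean-zero trigonometric polynomials of period one and degree at most $m$ in each coordinate. It has $k=(2m+1)^d-1$ components. The case $d=m=1$ gives the test of [5].

Call a subset of $\Theta$ *thin* if it is contained in a countable union of $C^1$ hypersurfaces (of points, if $p=1$). Thin sets have Lebesgue measure zero. Our main result is the following.

**Proposition 1.** *Consider the Fourier kernel of order $m$ in dimension $d$.*

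*(a) In every regular model, outside a thin set of parameter values,*
$$\ell(\theta)\ \le\ L(d,m):=d+\frac{(2m+1)^d-1}{2m}.$$

*(b) There is a regular model, with a real-analytic density and bounded scores, in which $\ell(\theta)=L(d,m)$ for every $\theta$.*

| $(d,m)$ | Moments $k$ | Worst generic loss $L$ | Remaining $k-L$ |
|---|---|---|---|
| $(1,1)$ | 2 | 2 | 0 |
| $(1,m)$ | $2m$ | 2 | $2m-2$ |
| $(2,1)$ | 8 | 6 | 2 |
| $(2,2)$ | 24 | 8 | 16 |
| $(3,1)$ | 26 | 16 | 10 |

**Table 1.** Values of the sharp bound.

We have $k-L\ge2$ whenever $(d,m)\ne(1,1)$. The test of [5] is thus the only one in this hierarchy whose covariance matrix can vanish on a set of positive measure.

For $(d,m)=(2,1)$, the extremal model is a heteroscedastic regression. The first coordinate is Cauchy$(\mu,\sigma)$. Given $x_1$, the second is Cauchy with location $\beta_0+\beta_1x_1+\beta_2x_1^2$ and scale $\rho\{1+(x_1-\mu)^2/\sigma^2\}$. Each of the six parameters removes a degree of freedom.

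**Remark 1.** Suppose, as in the standard theory, that $\Sigma$ is continuous, $\hat\theta_n$ is consistent, and $\sqrt n\,\bar\tau_n\rightsquigarrow\mathcal N_k(0,\Sigma(\theta_0))$. The set $\Theta_0$ on which the rank of $\Sigma$ is locally constant is open and dense. The bound in (a) holds throughout $\Theta_0$, because a thin set has empty interior. Also, $\Sigma^+$ is continuous on $\Theta_0$, so $T_n\rightsquigarrow\chi^2_{k-\ell(\theta_0)}$ for $\theta_0\in\Theta_0$; compare [1]. At these parameter values the limit has at least $k-L(d,m)$ degrees of freedom.

**Remark 2.** Exceptional hypersurfaces do occur. Let $F_*$ and $f_*$ denote the standard Cauchy distribution function and density. For small $|\eta|$, take
$$F(x\mid\mu,\sigma,\eta)=u+\eta\sin4\pi u,\qquad u=F_*\{(x-\mu)/\sigma\}.$$
With $m=2$, the loss is three on $\{\eta=0\}$, by (3) below.

The next result shows how much can be gained on the line by changing the kernel.

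**Proposition 2.** *Let $d=1$.*

*(a) For every kernel, there is a regular one-parameter model with $\ell(\theta)=1$ for all $\theta$.*

*(b) Suppose that the components of the kernel are all polynomials, or are all finite linear combinations of the functions $\cos\pi ju$, $j\ge1$. Then, in every regular model, $\ell(\theta)\le1$ outside a thin set.*

Consequently, no kernel with two components has a $\chi^2_2$ limit in every regular model. Three components are needed to guarantee rank at least two almost everywhere, and $(\cos\pi u,\cos2\pi u,\cos3\pi u)$ achieves this.

**Remark 3.** Smoothness of the kernel alone gives no nontrivial upper bound. Take nonzero smooth functions $b_1,\dots,b_k$ with disjoint compact supports in $(0,1)$, and set $\varphi_i=b_i'$. Let $F(\cdot\mid\theta)$ be the time-one flow of $\sum_i\theta_ib_i$. The flows of the $b_i$ commute, so $s=\tau$ and $\ell\equiv k$.

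## 3 The first harmonic for specific distributions

In this section $d=m=1$. If $u=F_*(z)$, then $z=-\cot\pi u$, and
$$\frac1{1+z^2}=\frac{1-\cos2\pi u}2,\qquad \frac z{1+z^2}=-\frac{\sin2\pi u}2,\qquad \frac{z^2}{1+z^2}=\frac{1+\cos2\pi u}2.\tag{2}$$
The score of the Cauchy$(\mu,\sigma)$ family is therefore
$$s=\sigma^{-1}(-\sin2\pi F,\ \cos2\pi F)^\top,\tag{3}$$
which is the known identity mentioned in the Introduction. Locally, it accounts for every case of total loss.

**Proposition 3.** *Consider a regular model that satisfies (R2) with $B=(0,1)$. Then $\Sigma$ vanishes near $\theta_0$ if and only if there are local $C^1$ coordinates $(\mu,\sigma,\eta)\in\mathbb R\times(0,\infty)\times\mathbb R^{p-2}$ and increasing functions $h_\eta$ such that*
$$F(x\mid\theta)=F_*\Big\{\frac{h_\eta(x)-\mu}{\sigma}\Big\}.$$

The families implemented in [5, Table 1] are the exponential power (EPD), half-EPD, skew normal, generalized gamma, logistic, Student's $t$, Gompertz, Lomax, inverse Gaussian, beta and Kumaraswamy families.

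**Proposition 4.** *Take any of these 11 families, with any subset of its parameters unknown. Consider a parameter value at which the information matrix of the unknown parameters is finite and nonsingular. Then $\Sigma$ is positive definite, except possibly for Student's $t$ with one degree of freedom. In that case, $\ell$ equals the number of unknown parameters among location and scale.*

**Remark 4.** For the Cauchy family with exactly one unknown parameter, $\Sigma$ has eigenvalues $0$ and $1/2$. The LK statistic $2n\|\bar\tau_n\|^2/\operatorname{tr}\Sigma$ then converges to $2\chi^2_1$, so its asymptotic size is about 8.3% at the nominal 5% level. With both parameters unknown, the Fourier kernel of order two gives a usable test, namely
$$T_n=\frac2n\Big|\sum_{j=1}^n e^{4\pi \mathrm iF(X_j\mid\hat\theta_n)}\Big|^2\rightsquigarrow\chi^2_2 .$$

## 4 Worst-case size under $\mathcal H_0$

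Poor asymptotic approximations near singular points are familiar for Wald tests [6]. Here one might hope for better behavior, since the kernel is bounded and $T_n$ is distribution-free when the parameters are known. The following result shows that no sample size makes the chi-square approximation accurate for all nonsingular families.

**Proposition 5.** *Fix $n\ge3$, $c>2$, an integer $q\ge0$ and $\zeta>0$. There is a positive $C^\infty$ density $f$ on $\mathbb R$, equal to $f_*$ outside a compact set and satisfying $\|f/f_*-1\|_{C^q}<\zeta$, whose location–scale family has the following properties.*

*(a) It is regular, its matrix $\Sigma$ for $m=1$ is positive definite, and an ML estimator exists almost surely.*

*(b) Under every member of the family, whichever maximizer of the likelihood is used, and for the Fourier kernel of any order $m\ge1$,*
$$\mathsf P(T_n>c)\ >\ \frac2c\,e^{-2/c}.$$

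The test of [5] uses $c=2\ln(1/\alpha)$ at nominal level $\alpha$, which gives Table 2.

| Nominal level | 5% | 1% | 0.1% |
|---|---|---|---|
| Worst-case size exceeds | 23.9% | 17.4% | 12.5% |

**Table 2.** Lower bounds valid for every $n\ge3$.

**Remark 5.** By Markov's inequality, a nonnegative variable with mean two exceeds $c$ with probability at most $2/c$. The lower bound in (b) is asymptotic to this value as $c\to\infty$. Hence a critical value that is valid for all these families must be at least $\{2-o(1)\}/\alpha$ as $\alpha\to0$. The density $f$ depends on $n$, so there is no conflict with the $\chi^2_2$ limit for a fixed family, or with the simulations in [5].

## 5 Summary and outlook

Under ML estimation in a regular model, the generic loss of a Fourier kernel is at most $d+k/(2m)$, and this bound is attained. Each of the extensions in this hierarchy therefore keeps at least two degrees of freedom almost everywhere, which the test of [5] cannot guarantee. On the line, adding harmonics restores rank but does not give uniform chi-square calibration.

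Two questions remain open. First, is the generic loss on the line at most two for every real-analytic kernel? Remark 3 shows that this fails for $C^\infty$ kernels. Second, what is the exact worst-case size? Proposition 5 gives only a lower bound.

## Supplementary material

### S1 Proof of Proposition 1(a)

For $a\in\mathbb C^p$, write $\partial_a=\sum_ia_i\,\partial/\partial\theta_i$. Define the vector field
$$v^a_\theta(u)=(\partial_aF)\{Q(u\mid\theta)\mid\theta\},\qquad u\in B,$$
with components $v^a_1,\dots,v^a_d$. Let $\mathcal M_\theta=\{v^a_\theta:a\in\mathbb C^p\}$, a complex vector space of dimension at most $p$.

By (R2) and the inverse function theorem, $F$ is $C^2$ on the open set $\{(\theta,Q(u\mid\theta)):\theta\in\Theta,\ u\in B\}$. Hence $v^a$ is $C^1$ in $(\theta,u)$. Differentiating $\partial_aF=v^a_\theta(F)$ gives $\partial_b\partial_aF=\partial_bv^a+(D_uv^a)v^b$, evaluated at $u=F$. With $[v,w]=(D_uw)v-(D_uv)w$, the equality of mixed derivatives becomes
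$$[v^a,v^b]=\partial_bv^a-\partial_av^b.\tag{4}$$
Also, (R1) and a change of variable give, for almost every $u\in B$,
$$v^a_j(u)=\int_0^{u_j}(a^\top s_j\circ Q)(u_{<j},t)\,\mathrm dt.\tag{5}$$

**Lemma 1.** *Let $\mathcal U$ be a subspace of the continuous maps $B\to\mathbb C^d$, defined by countably many linear equations $\lambda_i(v)=0$, each involving finitely many point values of $v$. Then, for $\theta$ outside a thin set,*
$$v,w\in\mathcal M_\theta\cap\mathcal U\quad\Longrightarrow\quad[v,w]\in\mathcal M_\theta+\mathcal U.$$

*Proof.* Define a matrix $A(\theta)$, with $p$ columns and countably many rows, by $\{A(\theta)a\}_i=\lambda_i(v^a_\theta)$. It has countably many minors, each a $C^1$ function of $\theta$. Discard the points at which some minor vanishes and has a nonzero gradient. These points form a thin set, by the implicit function theorem applied to real and imaginary parts.

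Fix a remaining point $\theta_0$, and let $r=\operatorname{rank}A(\theta_0)$. After permuting rows and columns, write $A$ in blocks, with $A_{11}(\theta_0)$ an invertible $r\times r$ matrix. Near $\theta_0$, put
$$S=A_{22}-A_{21}A_{11}^{-1}A_{12},$$
with $S=A$ if $r=0$. Each entry of $S$ is a minor of order $r+1$ divided by $\det A_{11}$. So $S$ and its first derivatives vanish at $\theta_0$.

Suppose that $v^a_{\theta_0}\in\mathcal U$, that is, $a=(a_1,a_2)\in\ker A(\theta_0)$. Set $a(\theta)=(-A_{11}^{-1}A_{12}a_2,\ a_2)$. Then $a(\theta_0)=a$ and $A(\theta)a(\theta)=(0,\ S(\theta)a_2)$. Differentiating at $\theta_0$ in any direction $b$ gives
$$(\partial_bA)a+Aa'=0,\qquad\text{where } a'=(\partial_ba)(\theta_0).$$
This says that $\partial_bv^a+v^{a'}\in\mathcal U$. Hence $\partial_bv^a\in\mathcal M_{\theta_0}+\mathcal U$. If $v^b_{\theta_0}\in\mathcal U$ as well, the same holds for $\partial_av^b$, and (4) completes the proof. ∎

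Now fix $j\le d$. Let $(e_\nu)_{\nu\in\mathbb Z^j}$ be linearly independent smooth functions on $B$ that depend only on $u_1,\dots,u_j$ and satisfy, for some $\kappa\ne0$,
$$e_\nu\,\frac{\partial e_{\nu'}}{\partial u_j}-e_{\nu'}\,\frac{\partial e_\nu}{\partial u_j}=\kappa\,(\nu'_j-\nu_j)\,e_{\nu+\nu'}.\tag{6}$$
With spans consisting of finite linear combinations, define
$$\mathcal W_j(\theta)=\{v_j:\ v\in\mathcal M_\theta,\ v_1=\dots=v_{j-1}=0,\ v_j\in\operatorname{span}(e_\nu:\nu\in\mathbb Z^j)\}.$$
Let $\prec$ be either the lexicographic order on $\mathbb Z^j$, with the first coordinate most significant, or its reverse. Both orders are translation invariant. The *leading exponent* of a nonzero sum $\sum c_\nu e_\nu$ is the $\prec$-largest $\nu$ with $c_\nu\ne0$.

**Lemma 2.** *For $\theta$ outside a thin set, all leading exponents $\nu\succ0$ of elements of $\mathcal W_j(\theta)$ have the same last coordinate $\nu_j$.*

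*Proof.* For finite $N\subset\mathbb Z^j$, let $\mathcal U_N$ consist of the continuous fields $v$ with $v_1=\dots=v_{j-1}=0$ and $v_j\in\operatorname{span}(e_\nu:\nu\in N)$. Lemma 1 applies to this space. Indeed, by linear independence the span has a set of $|N|$ interpolation nodes. Membership in $\mathcal U_N$ means that, on a countable dense subset of $B$, the first $j-1$ components vanish and $v_j$ equals its interpolant. Discard the thin sets given by Lemma 1 for the countably many $N$.

Elements with distinct leading exponents are linearly independent, so $\mathcal W_j(\theta)$ has at most $p$ leading exponents. Let $\nu^*$ be the largest. Suppose that some leading exponent $\nu\succ0$ has $\nu_j\ne\nu^*_j$. Choose $v,w\in\mathcal M_\theta$, as in the definition of $\mathcal W_j(\theta)$, such that $v_j$ and $w_j$ have leading exponents $\nu$ and $\nu^*$. Let $N$ be the set of exponents occurring in $v_j$ or $w_j$. Then $v,w\in\mathcal U_N$, and every element of $N$ is $\preceq\nu^*$.

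The first $j-1$ components of $[v,w]$ vanish. Since $v_j$ and $w_j$ do not depend on $u_{j+1},\dots,u_d$, its $j$th component is
$$v_j\,\frac{\partial w_j}{\partial u_j}-w_j\,\frac{\partial v_j}{\partial u_j}.$$
By (6), this has leading exponent $\nu+\nu^*\succ\nu^*$. By Lemma 1, subtracting a suitable element of $\mathcal U_N$ from $[v,w]$ gives an element of $\mathcal M_\theta$. The subtraction changes neither the first $j-1$ components nor the leading exponent of the $j$th. This contradicts the maximality of $\nu^*$. ∎

*Proof of Proposition 1(a).* Take $e_\nu(u)=\exp\{2\pi\mathrm i(\nu_1u_1+\dots+\nu_ju_j)\}$, which satisfies (6) with $\kappa=2\pi\mathrm i$. Fix $\theta$ outside the thin sets of Lemma 2, for all $j$ and both orders. Put $M=2m+1$.

Let $\mathcal D\subset\mathbb C^p$ be the complexification of the space in (1). For $a\in\mathcal D$,
$$a^\top s\circ Q=\sum_{0\ne\nu\in\{-m,\dots,m\}^d}c_\nu e^{2\pi\mathrm i\nu\cdot u}.$$
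By (R1), $a^\top s_j\circ Q$ is the conditional expectation of this sum given $u_1,\dots,u_j$, minus its conditional expectation given $u_{<j}$. It therefore consists of the terms whose last nonzero frequency is $\nu_j$. By (5) and continuity, on $B$,
$$v_j^a=\sum_{\nu:\ \nu_j\ne0,\ \nu_{j+1}=\dots=\nu_d=0}c_\nu\,e^{2\pi\mathrm i(\nu_1u_1+\dots+\nu_{j-1}u_{j-1})}\,\frac{e^{2\pi\mathrm i\nu_ju_j}-1}{2\pi\mathrm i\nu_j}.\tag{7}$$

Let $\mathcal D_j=\{a\in\mathcal D:v^a_1=\dots=v^a_{j-1}=0\}$, so that $\mathcal D_1=\mathcal D$. By (7) and the nonsingularity of $I(\theta)$, we have $\mathcal D_{d+1}=\{0\}$. Thus
$$\ell(\theta)=\sum_{j=1}^d\dim W_j,\qquad W_j=\{v^a_j:a\in\mathcal D_j\}\subset\mathcal W_j(\theta).$$
By (7), elements of $W_j$ have exponents in $\{-m,\dots,m\}^j$, and $W_j$ contains no nonzero constant.

Consider the lexicographically positive leading exponents of elements of $W_j$. By Lemma 2, they share their last coordinate. Their first $j-1$ coordinates form a lexicographically nonnegative element of $\{-m,\dots,m\}^{j-1}$. There are therefore at most $(M^{j-1}+1)/2$ of them. The same count holds for the reverse order.

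Suppose that an element of $W_j$ has zero coefficients at all the exponents just counted. Then it has no positive exponent in either order. So it is constant, and hence zero. It follows that $\dim W_j\le M^{j-1}+1$, and
$$\ell(\theta)\le\sum_{j=1}^d(M^{j-1}+1)=d+\frac{M^d-1}{M-1}=L(d,m).\qquad∎$$

### S2 Proof of Proposition 1(b)

**The model.** Define positive polynomials $\omega_j$ in the variables $y_{<j}$ by
$$\omega_1=1,\qquad\omega_{j+1}=\omega_j(\omega_j^2+y_j^2)^m.$$
Put $z_j=y_j/\omega_j$ and $u_j=F_*(z_j)$. This defines a triangular diffeomorphism $\Phi:y\mapsto u$ from $\mathbb R^d$ onto $(0,1)^d$, and
$$\omega_{j+1}=\omega_j^{2m+1}(1+z_j^2)^m.\tag{8}$$

Let $\mathcal P_j$ be the space of real polynomials $P(y_{<j})$ for which $P/\omega_j$ is bounded. It is finite-dimensional, since such a $P$ has degree at most $\deg\omega_j$. Let $\mathfrak g$ be the vector space of maps $g:\mathbb R^d\to\mathbb R^d$ with components
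$$g_j(y)=a_jy_j+P_j(y_{<j}),\qquad a_j\in\mathbb R,\quad P_j\in\mathcal P_j.$$
Take $\Theta=\{g\in\mathfrak g:a_1,\dots,a_d>0\}$ and $F(\cdot\mid g)=\Phi\circ g$. This is the Rosenblatt transform of a real-analytic density. Its $j$th conditional law is Cauchy with location $-P_j/a_j$ and scale $(\omega_j\circ g)/a_j$. Condition (R2) and the differentiation and centering conditions in (R1) follow. Boundedness and linear independence of the scores are checked below.

For $g\in\Theta$, each ratio $(\omega_j\circ g)/\omega_j$ is bounded. This follows by induction from the recursion, because $g_j^2$ is at most a constant times $\omega_j^2+y_j^2$. Hence $\xi\mapsto\xi\circ g$ maps $\mathfrak g$ linearly into itself. It is injective because $g$ is onto, and so it is bijective. Every direction at $g$ thus has the form $\xi\circ g$. Moving in that direction with $x$ fixed moves $y=g(x)$ at velocity $\dot y=\xi(y)$. The resulting conditional scores are $\partial\dot u_l/\partial u_l$, $l=1,\dots,d$. As functions of $u$ they do not depend on $g$, so $\ell$ is constant on $\Theta$.

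**The scores.** Let $\xi$ have the single nonzero component $\xi_j=ay_j+P$. Put $t=P/\omega_j$, a bounded function of $u_{<j}$, and $\gamma_l=\dot\omega_l/\omega_l$. Then
$$\dot z_l=0\ \ (l<j),\qquad\dot z_j=az_j+t,\qquad\dot z_l=-\gamma_lz_l\ \ (l>j).$$
By (2) and (8),
$$\gamma_{j+1}=m\{a(1+\cos2\pi u_j)-t\sin2\pi u_j\},\qquad\gamma_{l+1}=\gamma_l\,(m+1-m\cos2\pi u_l)\quad(l>j).$$
Since $\dot u_l=\dot z_l/\{\pi(1+z_l^2)\}$, the score in this direction is
$$\{-a\cos2\pi u_j+t\sin2\pi u_j\}+\sum_{l>j}\gamma_l\cos2\pi u_l.\tag{9}$$
The term in braces is the $j$th conditional score, and the summands are the later ones.

By linearity, all scores are bounded. For a general $\xi\ne0$, let $j$ be its first nonzero component. The $j$th conditional score is then the term in braces, which is not zero. Conditional scores are mutually orthogonal, so $I$ is nonsingular, and the model is regular.

**The loss.** Let $\mathcal T_j$ be the space of real trigonometric polynomials of degree at most $m$ in each of $u_1,\dots,u_j$, with $\mathcal T_0=\mathbb R$. We claim that $\omega_j\mathcal T_{j-1}\subset\mathcal P_j$. Boundedness is clear, so it suffices to show that these functions are polynomials in $y$. This is true for $j=1$. By (2), $\mathcal T_j$ is spanned by the functions $t\,z_j^r(1+z_j^2)^{-m}$ with $t\in\mathcal T_{j-1}$ and $0\le r\le2m$. By (8),
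$$\omega_{j+1}\,t\,z_j^r(1+z_j^2)^{-m}=(\omega_jt)\,\omega_j^{2m-r}y_j^r,$$
which proves the claim by induction.

We may therefore take any $a\in\mathbb R$ and any $t\in\mathcal T_{j-1}$ in (9). The resulting score has degree at most $m$ in each coordinate before the $j$th, and at most one in each of the others. It thus lies in the span of the kernel. For each $j$ this gives $1+(2m+1)^{j-1}$ directions, and all these directions are linearly independent. Hence $\ell\ge L(d,m)$. As $\ell$ is constant, part (a) gives equality everywhere. ∎

### S3 Proof of Proposition 2

(a) Put $b(u)=\int_0^u\varphi_1$, which vanishes at $0$ and $1$. For $x\in(0,1)$ and $\theta\in\mathbb R$, let $F(x\mid\theta)$ solve
$$\partial_\theta F=b(F),\qquad F(x\mid0)=x.$$
These are smooth distribution functions with positive densities. Differentiating in $x$ gives $\partial_\theta\ln f=\varphi_1(F)$. The model is therefore regular, and $\ell\equiv1$ by (1).

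(b) By (5), the space in (1) maps injectively, through $a\mapsto v^a$, onto a space $W$ of primitives $\int_0^u c^\top\varphi$.

For a polynomial kernel, use $e_\nu(u)=u^{\nu+1}$, which satisfies (6) with $\kappa=1$. A nonzero element of $W$ is a polynomial that vanishes at $0$ and $1$. Its degree is at least two, so its leading exponent is positive.

For a cosine kernel, use $e_\nu(u)=e^{\pi\mathrm i\nu u}$, with $\kappa=\pi\mathrm i$. A nonzero element of $W$ is a combination of the functions $\sin\pi ju$, so its leading exponent is again positive.

In both cases, Lemma 2 shows that outside a thin set all nonzero elements of $W$ have the same leading exponent. The corresponding coefficient of $u^{\nu+1}$, or of $\sin\pi\nu u$, is then an injective real linear functional on $W$. Hence $\dim W\le1$. ∎

### S4 Proof of Proposition 3

If $F$ has the stated form, its scores for $\mu$ and $\sigma$ are given by (3). Thus $\Sigma=0$.

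Conversely, suppose that $\Sigma=0$ near $\theta_0$. There are then unique, linearly independent vectors $a(\theta),b(\theta)\in\mathbb R^p$ with $a^\top s=\sin2\pi F$ and $b^\top s=-\cos2\pi F$. By (5),
$$v^{a(\theta)}_\theta(u)=\frac{1-\cos2\pi u}{2\pi},\qquad v^{b(\theta)}_\theta(u)=-\frac{\sin2\pi u}{2\pi}.$$
The map $a\mapsto v^a_{\theta_0}$ is injective. Evaluating these identities at $p$ suitable points $u$ therefore gives invertible linear systems with $C^1$ coefficients. Hence $a(\cdot)$ and $b(\cdot)$ are $C^1$ near $\theta_0$.

Put $Z(x,\theta)=F_*^{-1}\{F(x\mid\theta)\}$. By (2),
$$\partial_{a(\theta)}Z=1,\qquad\partial_{b(\theta)}Z=Z.$$
Choose a $(p-2)$-dimensional affine slice $\eta\mapsto\theta(\eta)$ through $\theta_0$, transversal to the plane spanned by $a(\theta_0)$ and $b(\theta_0)$. Starting from $\theta(\eta)$, follow the flow of $a$ for time $-\mu$, and then the flow of $b$ for time $-\ln\sigma$. By the inverse function theorem, this defines $C^1$ coordinates near $\theta_0$. In these coordinates $Z=\{h_\eta(x)-\mu\}/\sigma$, where $h_\eta(x)=Z(x,\theta(\eta))$. ∎

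### S5 Proof of Proposition 4

A nonzero combination of $\cos2\pi F$ and $\sin2\pi F$ is bounded and continuous, and it is not monotone. For the ten families other than Student's $t$, it therefore suffices by (1) to show that every bounded combination of the scores is monotone.

Up to additive constants, the scores span the functions in the table below; see the supplement of [5]. Here $y$ denotes the standardized observation, and $R$ is the ratio of the standard normal density to its distribution function.

| Family | Functions spanning the scores |
|---|---|
| EPD | $\lvert y\rvert^\lambda\ln\lvert y\rvert,\ \ \lvert y\rvert^\lambda,\ \ \lvert y\rvert^{\lambda-1}\operatorname{sign}y$ |
| Half-EPD | $y^\lambda\ln y,\ \ y^\lambda$ |
| Skew normal | $yR(\lambda y),\ \ y-\lambda R(\lambda y),\ \ y^2$ |
| Generalized gamma | $\ln x,\ \ x^\rho,\ \ x^\rho\ln x$ |
| Logistic | $\tanh(y/2),\ \ y\tanh(y/2)$ |
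| Gompertz | $x(1-\rho e^{\beta x}),\ \ e^{\beta x}$ |
| Lomax | $\ln(1+y),\ \ y/(1+y)$ |
| Inverse Gaussian | $x,\ \ 1/x$ |
| Beta | $\ln x,\ \ \ln(1-x)$ |
| Kumaraswamy | $(1-\beta x^\alpha)(1-x^\alpha)^{-1}\ln x,\ \ \ln(1-x^\alpha)$ |

For the skew normal with $\lambda\ne0$, boundedness as $\lambda y\to+\infty$ excludes the last two functions, and the first is unbounded in the other tail. For $\lambda=0$, all three are polynomials. In the other rows, compare growth rates at the ends of the support. Up to additive constants, the only nonconstant bounded combinations are the multiples of $\operatorname{sign}y$ (EPD with $\lambda=1$), of $\tanh(y/2)$ (logistic), and of $y/(1+y)$ (Lomax). All of these are monotone.

Now consider Student's $t$ with $\lambda$ degrees of freedom. The score for $\lambda$ grows logarithmically. The location and scale scores are bounded, being proportional to $y/(\lambda+y^2)$ and $(y^2-1)/(\lambda+y^2)$. So only these two can contribute to (1). Since $\sin2\pi F$ is odd in $y$ and $\cos2\pi F$ is even, a positive loss forces one of the identities
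$$\sin2\pi F=c_1\,\frac y{\lambda+y^2},\qquad\cos2\pi F=c_2\,\frac{y^2-1}{\lambda+y^2}.$$
As $y\to\infty$, we have $1-F\asymp y^{-\lambda}$. The first identity then gives $y^{-\lambda}\asymp y^{-1}$. The second gives $c_2=1$ and then $y^{-2\lambda}\asymp y^{-2}$. In either case $\lambda=1$, and (3) gives the stated loss. ∎

### S6 Proof of Proposition 5

It suffices to treat $m=1$. Indeed, the likelihood equations place $\bar\tau_n$ in the range of $\Sigma$. By the Cauchy–Schwarz inequality, $T_n$ is then the supremum of $n(b^\top\bar\tau_n)^2/(b^\top\Sigma b)$ over all $b$ with $b^\top\Sigma b>0$, and this supremum does not decrease when components are added. We bound the minimum of $T_n$ over all maximizers of the likelihood. This minimum is location–scale invariant, so we may take the true parameter to be $(0,1)$.

**Step 1: the limit of $T_n$ along a perturbation.** Fix $w\in C_c^\infty(\mathbb R)$. For small $\varepsilon>0$, put $z=y+\varepsilon w(y)$, and let $f_\varepsilon$ be the density of $F_\varepsilon(y)=F_*(z)$. It is smooth and positive, it equals $f_*$ off the support of $w$, and $f_\varepsilon/f_*\to1$ in every $C^q$ norm as $\varepsilon\to0$.

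Let $\psi(y)=2y/(1+y^2)$. Up to an orthogonal change of basis, (2) shows that the kernel is
$$\tau_\varepsilon=(\psi(z),\ z\psi(z)-1)^\top.$$
The standardized score is $s_\varepsilon=(-f'_\varepsilon/f_\varepsilon,\ -1-yf'_\varepsilon/f_\varepsilon)^\top$. Direct differentiation gives $s_\varepsilon=\tau_\varepsilon+\varepsilon r_\varepsilon$, where
$$r_\varepsilon=\begin{pmatrix}b_\varepsilon\\ y\,b_\varepsilon-w\,\psi(z)\end{pmatrix},\qquad b_\varepsilon=\psi(z)\,w'-\frac{w''}{1+\varepsilon w'}.$$
These formulas also define $s_0$ and $r_0$. The scores are bounded and $\mathsf E_\varepsilon(s_\varepsilon s_\varepsilon^\top)\to\frac12I_2$, so the family is regular for small $\varepsilon$.

The residual of $\tau_\varepsilon$ after projection on $s_\varepsilon$ is $-\varepsilon$ times that of $r_\varepsilon$. Hence $\Sigma=\varepsilon^2K_\varepsilon$, where
$$K_\varepsilon=\mathsf E_\varepsilon(r_\varepsilon r_\varepsilon^\top)-\mathsf E_\varepsilon(r_\varepsilon s_\varepsilon^\top)\{\mathsf E_\varepsilon(s_\varepsilon s_\varepsilon^\top)\}^{-1}\mathsf E_\varepsilon(s_\varepsilon r_\varepsilon^\top).$$
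As $\varepsilon\to0$, we have $r_\varepsilon\to r_0$ and $s_\varepsilon\to s_0$ uniformly, so $K_\varepsilon\to K_0$. Assume that $K_0$ is positive definite; Step 2 will ensure this. Then $\Sigma$ is positive definite for small $\varepsilon>0$.

Write $Y_i^\varepsilon=(X_i-\hat\mu)/\hat\sigma$ for the ML residuals under $f_\varepsilon$. The likelihood equations give $\sum_i\tau_\varepsilon(Y_i^\varepsilon)=-\varepsilon\sum_ir_\varepsilon(Y_i^\varepsilon)$. The factors of $\varepsilon$ cancel, and
$$T_n=\frac1n\Big\|K_\varepsilon^{-1/2}\sum_{i=1}^nr_\varepsilon(Y_i^\varepsilon)\Big\|^2.$$

For $n\ge3$ distinct observations, the Cauchy location–scale likelihood has a unique maximizer [4]; see also [2, Proposition 4.2]. Its superlevel sets at positive levels are compact. Indeed, it is proportional to $\prod_i\sigma/\{\sigma^2+(X_i-\mu)^2\}$, which is $O(\sigma^{n-2})$ uniformly in $\mu$ as $\sigma\to0$, and which tends to zero as $\|(\mu,\sigma)\|\to\infty$.

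The log-likelihood for $f_\varepsilon$ differs from the Cauchy log-likelihood by at most $n\sup|\ln(f_\varepsilon/f_*)|$, which tends to zero. So it has maximizers, and all of them converge to the Cauchy maximizer. Let $Y_i$ denote the Cauchy ML residuals. For every sample of distinct points, the minimum of $T_n$ over the maximizers converges to
$$T^w=\frac1n\Big\|K_0^{-1/2}\sum_{i=1}^nr_0(Y_i)\Big\|^2.$$
Since $f_\varepsilon\to f_*$ pointwise, Fatou's lemma yields
$$\liminf_{\varepsilon\to0}\mathsf P_\varepsilon(\min T_n>c)\ \ge\ \mathsf P_*(T^w>c).\tag{10}$$

**Step 2: the choice of $w$.** Fix $0<\delta<2/(nc)$ and $0<\eta<1$. Choose a smooth 1-periodic function $h$ with mean zero and $|h|\le1$. Require that, within one period, $h$ vanish outside $(0,\delta)$ and $|h|=1$ on a set of measure at least $(1-\eta)\delta$. Let $H$ be a periodic function with $H''=-h$.

Next choose smooth functions $\chi_1,\dots,\chi_J$ with values in $[0,1]$ and disjoint compact supports, such that the event
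$$\mathcal E=\{\text{there are distinct }j(1),\dots,j(n)\text{ with }\chi_{j(i)}(Y_i)=1\text{ for all }i\}$$
has $\mathsf P_*$-probability at least $1-\eta$. This is possible because the $Y_i$ are almost surely distinct. Take a sufficiently wide and fine finite grid that avoids the atoms of their laws, and let each $\chi_j$ equal one on nearly all of one cell.

For $N\ge1$ and phases $\vartheta\in[0,1]^J$, set
$$w(y)=\frac1{N^2\sqrt{1+y^2}}\sum_{j=1}^J\chi_j(y)\,H(Ny+\vartheta_j).$$
All estimates below are uniform in $y$ and $\vartheta$ as $N\to\infty$. The function $w$ is supported in a fixed compact set, with $w=O(N^{-2})$ and $w'=O(N^{-1})$. Therefore
$$r_0(y)=e(y)\sum_{j=1}^J\chi_j(y)\,h(Ny+\vartheta_j)+O(N^{-1}),\qquad e(y)=\frac{(1,y)^\top}{\sqrt{1+y^2}}.\tag{11}$$

If $\rho$ is continuous and 1-periodic and $\beta\in C^1_c(\mathbb R)$, integration by parts gives
$$\int\rho(Ny+\vartheta_j)\,\beta(y)\,\mathrm dy=\int_0^1\rho\cdot\int\beta+O(N^{-1}).$$
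Applying this with $\rho=h$ shows that $\mathsf E_*(r_0s_0^\top)\to0$. Applying it with $\rho=h^2$ then shows that
$$K_0\to K:=\int_0^1h^2\cdot\int\sum_j\chi_j^2\,ee^\top f_*\,\mathrm dy.$$
The matrix $K$ is positive definite, because the vectors $e(y)$ span $\mathbb R^2$ as $y$ ranges over any interval. So $K_0$ is positive definite for large $N$. Moreover, $\int_0^1h^2\le\delta$ and $\int ee^\top f_*=\frac12I_2$, so
$$K\preceq\tfrac\delta2\,I_2.\tag{12}$$

**Step 3: averaging over the phases.** Let $\vartheta$ be uniform on $[0,1]^J$ and independent of the Cauchy sample. Given a sample in $\mathcal E$, the variables $h(NY_i+\vartheta_{j(i)})$ are independent, and each is distributed as $h$ at a uniform point. With conditional probability at least $n(1-\eta)\delta(1-\delta)^{n-1}$, one of them equals $\pm1$ and all the others vanish.

In that case, (11) shows that $\sum_ir_0(Y_i)$ is a unit vector plus $O(N^{-1})$. By (12), $T^w\ge2/(n\delta)-o(1)$, which exceeds $c$ for all sufficiently large $N$. Fix such an $N$. By Fubini's theorem, some deterministic $\vartheta$ gives
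$$\mathsf P_*(T^w>c)\ \ge\ (1-\eta)^2\,n\delta\,(1-\delta)^{n-1}.$$

As $\eta\downarrow0$ and $\delta\uparrow2/(nc)$, the right-hand side tends to $t(1-t/n)^{n-1}$, where $t=2/c<1$. This limit is strictly larger than $te^{-t}$, because
$$(n-1)\ln(1-t/n)>-\frac{(n-1)t}{n-t}>-t.$$
We may thus fix $w$ with $K_0$ positive definite and $\mathsf P_*(T^w>c)>te^{-t}$. By (10), $f=f_\varepsilon$ has all the stated properties when $\varepsilon>0$ is small enough. ∎
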